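# Below the Square Root: Venetian Routing in Networks of Small Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Generalized Venetian Routing, also known as Minimum Label Path, the input is a directed multigraph with $m$ arcs and a collection of disjoint sets of arcs. The goal is an $st$-path that meets as few of the sets as possible. Caprara, Italiano, Mohan, Panconesi and Srinivasan obtained an approximation ratio that improves on $\sqrt m$ by the square root of a logarithm. We give a deterministic polynomial-time algorithm with ratio $\sqrt m/2^{(\log m)^{1-o(1)}}$ for networks of treewidth at most $2^{(\log m)^{o(1)}}$. The same ratio follows for Minimum Monotone Satisfying Assignment on formulas with $m$ leaves and arbitrary depth. For fixed $0<\eta\le 1/2$ and treewidth at most $m^\eta$, time $2^{O(m^\eta\log m)}$ gives ratio $O(m^{1/2-\delta})$ with $\delta=2^{-O(\sqrt{\log(1/\eta)})}$, where $\delta=\eta/2$ was known. The main tool is an efficiently computable substitute for Kolmogorov complexity.

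**Key words:** Venetian Routing, minimum label path, monotone formulas, treewidth, approximation algorithms, Kolmogorov complexity.

## 1 Introduction

Picture a visitor to the Venice imagined by Caprara et al. [5], where a ticket is good all day on one gondola line and on no other. A friend assures her that a handful of tickets will get her across town, but has forgotten which ones. The usual advice is to buy a ticket for every long line, and then ride the short lines for as few stops as possible. With $m$ stretches of canal, this may cost her about $\sqrt m$ tickets. We show that she can do considerably better if the canals are not too tangled.

**The problem.** An instance of Generalized Venetian Routing (GVR) consists of a directed multigraph $G$ with $n$ vertices and $m$ arcs, two vertices $s$ and $t$, and pairwise disjoint sets of arcs. We call these sets *labels*. We seek an $st$-path that meets the minimum number, $opt$, of labels. Venetian Routing (VR) is the case in which every label is a path. It models the choice of lightpaths to be moved when a new connection enters an optical network.

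The advice above is an $O(\sqrt{m/opt})$-approximation [5], so the difficulty lies in instances with small optimum. For these, [5] introduces a sparsification method that yields ratio $O(\sqrt{m/\log n})$. It also obtains ratio $O(m^{(1-\eta)/2})$ in time $2^{O(m^\eta\log m)}$ by exhaustive search. We ask how much more can be gained from a small optimum.

### 1.1 Our results

Let $w$ be the treewidth of the undirected graph underlying $G$. Logarithms are binary, and all hidden constants are absolute.

**Theorem 1.1** *For every integer $T\ge2$, GVR has a deterministic $O(\sqrt m/2^{\sigma})$-approximation algorithm running in time $m^{O(T)}$, where*
$$\sigma=\frac{\rho\log T}{2^{O(\sqrt{\log(\rho+2)})}},\qquad \rho=\frac{\log m}{\log(Tw\log m)}.$$

This has the following consequences.

**(1.1)** For $T=2$ the running time is polynomial, with an exponent independent of $w$, and
$$\sigma=\frac{\log m}{\log(2w)\cdot 2^{O(\sqrt{\log\log m})}}.$$
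If $w\le 2^{(\log m)^{o(1)}}$, the ratio for VR and GVR is thus $\sqrt m/2^{(\log m)^{1-o(1)}}$.

**(1.2)** Minimum Monotone Satisfying Assignment (MMSA) asks for the fewest true variables that satisfy a monotone formula. Reading AND as series composition and OR as parallel composition turns a formula with $m$ leaves into a GVR instance with $m$ arcs and $w\le2$. So MMSA on formulas of any depth has polynomial-time ratio $\sqrt m/2^{(\log m)^{1-o(1)}}$.

**(1.3)** Fix $0<\eta\le1/2$, suppose $w\le m^\eta$, and take $T=\lceil m^\eta\rceil$. For large $m$ we obtain ratio $O(m^{1/2-\delta})$ in time $2^{O(m^\eta\log m)}$, with $\delta=2^{-O(\sqrt{\log(1/\eta)})}$. As $\eta\to0$, this exceeds every fixed positive power of $\eta$.

We do not obtain ratio $m^{1/2-\Omega(1)}$ in polynomial time. Our polynomial-time bound also gives no improvement when $w=m^{\Omega(1)}$.

The algorithm first computes tables of "description lengths" that obey the usual laws of information (Section 2). With these tables it can guess data about the optimum, paying only for the information that a guess shares with the place where it is made (Section 3). The analysis then shows that labels can be guessed early enough for this payment to fall below $\frac12\log m$ bits (Section 4).

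### 1.2 Related work

Hassin, Monnot and Segev [10] give an $O(\sqrt n)$-approximation for undirected Minimum Label Path. MMSA was studied in [2], and its depth-three case is Red-Blue Set Cover [6]. That case is already NP-hard to approximate within $2^{(\log m)^{1-o(1)}}$ [8], so small treewidth does not make GVR easy. Likewise, the Label Cover instances constructed in [5] become series-parallel once their backward arcs are deleted.

The closest algorithmic work is by Chlamtáč, Makarychev and Vakilian [7]. For circuits with $M$ gates and variables, they obtain ratio $\tilde O(M^{1/3})$ at depths three and four. From depth five on, their exponent is at least $2/3$. Parameterized algorithms and lower bounds at depths three and four appear in [9]. For formulas of unrestricted depth, we know of no published ratio that improves on $\sqrt m$ by more than a polylogarithmic factor.

Several of our ingredients adapt known ideas. Lemma 2.2 follows the Kolmogorov–Levin proof of symmetry of information (see [13]). Lemma 2.3 is a version of the Ahlswede–Körner lemma [1], proved with "clones" as in the work on common information [12, 13]. Conditioning on a few values to remove correlations is familiar from the rounding of hierarchies [3]. The reweighting in Section 4 is a multiplicative weights argument in the style of [11].

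### 1.3 Preliminaries

We assume that an $st$-path exists, that no vertex is isolated, and that $opt\ge1$. The case $opt=0$ is a reachability test.

**Fact 1.1** ([5], Section 3.2) *GVR has a deterministic polynomial-time $O(\sqrt{m/opt})$-approximation. Together with a search over all sets of at most $T$ labels, this gives ratio $O(\sqrt{m/T})$, or an optimal solution, in time $m^{O(T)}$.*

**Fact 1.2** *Suppose nonnegative weights on a finite set sum to at most $1$, and $M$ given subsets each have weight at least $1/h$. Then the greedy algorithm finds a set of at most $h(1+\ln M)$ elements that meets them all.*

Indeed, some element always lies in a $1/h$ fraction of the subsets not yet met.

**The hierarchy.** A tree decomposition whose largest bag has size $w'=O(w\log m)$ can be found in polynomial time [4]. Attach each arc as a leaf to a bag containing its ends, and duplicate bags to make the maximum degree three. Any set $X$ of at least two arcs is split by some tree edge into two parts of size at most $2|X|/3$. The two parts share at most $w'$ vertices.

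Splitting recursively gives a binary *hierarchy* of arc sets, of depth $O(\log m)$. The *boundary* of a set $X$ in it consists of $s$, $t$, and the vertices incident with arcs both inside and outside $X$. It has size $O(w'\log m)$.

**Parameters.** Put $\mu=\lceil\log m\rceil$, $N=c_0T\mu$ for a large constant $c_0$, and $\lambda=\lceil\log(Nw')\rceil$. Then $\mu/\lambda=\Theta(\rho)$. Let $R$ be the largest positive integer such that
$$2\lambda L^8(2L)^R\le\mu,\qquad\text{where } L=2^{20R}.$$
If $R$ does not exist or is below a fixed constant, then $\rho=O(1)$ and Theorem 1.1 follows from Fact 1.1. We therefore assume that $R$ is large. The notation $o(\cdot)$ refers, from here on, to $R\to\infty$. For $0\le i\le R$ let
$$\theta_i=\frac{\mu}{L^6(2L)^{R-i}},\qquad g_i=\frac{\theta_i}{2\cdot800^i},\qquad e_{i+1}=\frac{g_i}{100},\qquad \kappa_i=(100R+\log T)\Big(\frac L8\Big)^i .$$
Note that $\theta_0\ge2\lambda L^2$, that $\kappa_i=O(\lambda L^i)$, and that $g_i=Le_i/4$ for $i\ge1$. Moreover,
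$$\frac{\lambda L^i}{e_i}\le\frac{100\cdot400^R}{L}=o(1)\qquad(1\le i\le R+1).\tag{1}$$
Finally, let $\beta=\kappa_R/2$. The maximality of $R$ gives $\mu/\lambda=2^{20R^2+O(R)}$, so
$$\beta\ge\frac{\rho\log T}{2^{O(\sqrt{\log(\rho+2)})}},\qquad\text{and by (1),}\quad \beta=o(e_{R+1}).\tag{2}$$

## 2 Tables of Description Lengths

### 2.1 Construction

Let $\Sigma$ be the set of binary strings of length at most $N$. Tuples and sequences are encoded with constant-factor overhead. Every tuple needed below has $O(T\mu)$ bits, and $c_0$ is chosen so that it fits. Enumerations range only over arguments that fit.

A *table* assigns a value $C(x|z)\in\mathbb N\cup\{\infty\}$ to all $x,z\in\Sigma$. A *rule* is a program $\pi$ of at most $N$ bits. It reads a table $C$, a string $z$ and some fixed *data*, and prints a set $\pi(C,z)\subseteq\Sigma$. The data are the instance, the parameters, the hierarchy, and any tables built earlier. A rule that runs for more than $2^{c_1N}$ steps prints nothing. It is *monotone* if lowering entries of $C$ can only enlarge its output.

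The rules named in our proofs come from a fixed finite list of routines. Each routine runs in time polynomial in its input and takes $O(\lambda)$ bits of numerical parameters. We choose the constant $c_1$ so that they all finish.

**Lemma 2.1** *In time $2^{O(N)}$ one can compute a table $C$ such that, for all $z$:*

*(i) $\sum_x2^{-C(x|z)}\le1$;*

*(ii) if $\pi$ is monotone and $x\in\pi(C,z)$, then $C(x|z)\le\log|\pi(C,z)|+O(|\pi|+\lambda)$.*

**Proof.** Keep a list for each pair $(\pi,z)$, initially empty. The lists define a table: $C(x|z)$ is the least value of $\lceil\log(j(N+2))\rceil+2|\pi|+1$ such that $x$ is the $j$-th entry of list $(\pi,z)$. Property (i) holds because $\sum_{j\le|\Sigma|}1/j\le N+2$ and $\sum_\pi2^{-2|\pi|-1}\le1$.

Run every rule on every $z$ with the current table, append the new outputs to the lists, and update the table. Repeat until nothing changes, which takes $2^{O(N)}$ rounds. Entries of $C$ only decrease. Hence for monotone $\pi$ the final list consists exactly of $\pi(C,z)$, which gives (ii). □

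By (i), at most $2^a$ strings $x$ have $C(x|z)\le a$.

**Lemma 2.2** *The following hold up to additive terms $O(\lambda)$.*

*(a) $C(x|z)\le|x|$.*

*(b) $C(\varphi(x,z)|z)\le C(x|z)$ and $C(x|z)\le C(x|\varphi(z))$, whenever $\varphi$ is computed from the data by one of our routines, such as a projection.*

*(c) $C(x,y|z)=C(y|z)+C(x|y,z)$.*

*(d) $C(x|z)\le C'(x|z)$ for each table $C'$ built earlier.*

**Proof.** For (a), (b) and (d), apply Lemma 2.1(ii), with the appropriate $a$, to the sets
$$\{x':|x'|\le a\},\quad\{\varphi(x',z):C(x'|z)\le a\},\quad\{x':C(x'|\varphi(z))\le a\},\quad\{x':C'(x'|z)\le a\}.$$
For "$\le$" in (c), use the set of pairs $(x',y')$ with $C(y'|z)\le a$ and $C(x'|y',z)\le b$.

For "$\ge$", let $a=C(x,y|z)$ and $E_{y'}=\{x':C(x',y'|z)\le a\}$, and put $j=\lfloor\log|E_y|\rfloor$. Then $C(x|y,z)\le j+O(\lambda)$. At most $2^{a-j}$ strings $y'$ have $|E_{y'}|\ge2^j$, and a monotone rule prints them. So $C(y|z)\le a-j+O(\lambda)$. □

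Define $I(x;y|z)=C(x|z)-C(x|y,z)$. By Lemma 2.2, this quantity is symmetric and nonnegative up to $O(\lambda)$. Hence every fixed Shannon-type identity or inequality holds up to $O(\lambda)$. We need in particular the following, which also holds under any common condition:
$$I(z;v)\ \ge\ I(x;v)+I(x';v)-I(x,x',z;v)-I(x;x'|z)-O(\lambda).\tag{3}$$
To derive it, start from $I(x,x';v|z)\ge I(x;v|z)+I(x';v|z)-I(x;x'|z)$. The left side equals $I(x,x',z;v)-I(z;v)$. On the right, use $I(x;v|z)\ge I(x;v)-I(z;v)$, and similarly for $x'$.

We build tables $C_{R+1},C_R,\dots,C_0$ in this order, each with its predecessors among its data.

### 2.2 Summarizing what two strings share

**Lemma 2.3** *For each of these tables $C$ there is a function $\mathrm{dec}$, computable from $C$ in time $2^{O(N)}$, with the following property. For all $x,x',y,Z$ there is a string $\xi$ such that $z=\mathrm{dec}(\xi,Z)$ satisfies*
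$$|z|\le|y|,\qquad I(x;x'|z,Z)\le I(x;x'|y,Z)+O(\lambda),\qquad|\xi|\le I(y;x,x'|Z)+O(\lambda).$$

**Proof.** We omit the condition $Z$. Let $l=|y|$, $a=C(y)$, $b=C(x|y)$ and $b'=C(x'|y)$. The set
$$E=\{z:\ |z|\le l,\ C(z)\le a,\ C(x|z)\le b,\ C(x'|z)\le b'\}$$
contains $y$, and a monotone rule prints it from $(x,x')$. So $d=\lfloor\log|E|\rfloor$ is at least $C(y|x,x')-O(\lambda)$.

Let $E^+$ consist of those $z\in E$ with $C(z|x,x')\ge d-1$. Then $|E^+|\ge2^{d-1}$. For $z\in E^+$, the chain rule gives
$$C(x,x'|z)\ge C(x,x')+d-a-O(\lambda)\ge C(x,x'|y)-O(\lambda).$$
With the definition of $E$, this proves the first two claims for every $z\in E^+$.

Now keep $l,a,b,b',d$ fixed and let the pair $(x,x')$ vary. All the resulting sets $E^+$ lie in one universe of at most $2^a$ strings. By Fact 1.2, those of size at least $2^{d-1}$ have a greedy hitting set of size $O(N2^{a-d})$. Let $\xi$ consist of the five numbers and the position, in this hitting set, of a member of our $E^+$. The function $\mathrm{dec}$ recomputes the hitting set and returns that member. □

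The function $\mathrm{dec}$ is not monotone in $C$. Lemma 2.2(b) therefore applies to it only in later tables, which is why we use more than one.

## 3 The Approximation Algorithm

### 3.1 Description

Call a label *heavy* if it has more than $2^{\mu/2+\beta}$ arcs. There are at most $2^{\mu/2-\beta}$ heavy labels. An arc is *paid* if it belongs to a label that is not heavy.

A *context* $Z$ is a sequence of strings, and $Zy$ denotes its extension by the sequence $y$. Let $\Gamma=\{0\}\cup\{(1+1/\mu)^j:0\le j\le2\mu^2\}$. For each context $Z$ and integer $0\le B\le\mu$, we define $\mathrm{dist}_{Z,B}$ by recursion on $B$. It is the distance function of the following network.

- Each arc of $G$ has length $0$ if it is not paid or its label is the last entry of $Z$. Otherwise it has length $1$.
- There is a *shortcut* from $a$ to $b$ of length $q\in\Gamma$ if, for some integer $0\le r\le B-3\lambda$, the set
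$$Y=\{y:\ \mathrm{dist}_{Zy,\,B-r-3\lambda}(a,b)\le q\}$$
has weight $\sum_{y\in Y}2^{-C_0(y|Z)}\ge2^{-r}$.

Lowering entries of $C_0$ can only lower these distances.

For fixed $Z,B,r$, there are $m^{O(1)}$ sets $Y$ that give shortcuts. Fact 1.2 provides a set $\mathcal Y(Z,B,r)$ of size $O(\mu2^r)$ that meets them all. Let $\mathcal L(Z,B)$ consist of the last entry of $Z$, if it is a label, together with
$$\bigcup_{r}\ \bigcup_{y\in\mathcal Y(Z,B,r)}\mathcal L(Zy,B-r-3\lambda).$$

Put $B_0=\lfloor\mu/2-\beta\rfloor$. **Algorithm $\mathcal A$** builds the tables and computes $\mathcal L(\emptyset,B_0)$. It then finds an $st$-path with the fewest paid arcs whose labels lie outside this set. It returns the better of this path and the polynomial-time solution of Fact 1.1. The running time is $2^{O(N)}=m^{O(T)}$.

**Lemma 3.1** *Algorithm $\mathcal A$ returns a path that meets at most $2^{\mu/2-\beta+1}+\mathrm{dist}_{\emptyset,B_0}(s,t)$ labels.*

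**Proof.** First, $|\mathcal L(Z,B)|\le2^B$. This is clear for $B<3\lambda$. Otherwise induction bounds the size by $1+O(\mu^2)2^{B-3\lambda}\le2^B$.

Second, $G$ has an $ab$-walk on which at most $\mathrm{dist}_{Z,B}(a,b)$ paid arcs have labels outside $\mathcal L(Z,B)$. To see this, take a shortest path in the network. For each shortcut on it, choose $y\in Y\cap\mathcal Y(Z,B,r)$ and apply induction on $B$. Adding the heavy labels gives the bound. □

### 3.2 Pinnings

Let $P$ be the lexicographically first optimal simple path, and let $S$ be the set of its labels. We organize $P$ as a rooted tree $\mathcal T$. For each set $X$ of the hierarchy and each maximal subpath of $P$ within $X$, there is a node $(X,a,b)$, where $a$ and $b$ are the ends of the subpath. Its children are the nodes into which the two parts of $X$ divide the subpath. The root is $P$, and the leaves are the arcs of $P$.

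Node names have $O(\mu)$ bits, and $a,b$ lie on the boundary of $X$. Given a node, the hierarchy thus leaves $2^{O(\lambda)}$ possibilities for an ancestor or a child. In every table, the root has value $O(\lambda)$ and
$$C(u|v)=O(\lambda)\qquad\text{if $u$ is an ancestor or a child of }v.\tag{4}$$

A *pinning* assigns to each node $v$ a possibly empty sequence $y_v$ of strings. At a paid leaf, the sequence must end with the label of the leaf. Let $Z_v$ be the concatenation of the sequences at the proper ancestors of $v$. If $y_v$ is nonempty, the *price* of $v$ is
$$C_0(v|Z_v)-C_0(v|Z_vy_v)+\gamma\lambda,$$
where $\gamma$ is a sufficiently large integer constant. This price is positive. Other nodes have price zero. A paid leaf is *bad* if the prices on its branch sum to more than $B_0$.

**Lemma 3.2** *Suppose a pinning has contexts of $O(T\mu)$ bits, pins at no more than $\mu$ nodes of any branch, and has $k$ bad leaves. Then $\mathrm{dist}_{\emptyset,B_0}(s,t)\le3k$.*

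**Proof.** Let $v=(X,a,b)$ and $Z=Z_v$. Let $B$ be $B_0$ minus the prices above $v$, and suppose $B\ge0$. We show, from the leaves up, that
$$\mathrm{dist}_{Z,B}(a,b)\le(1+1/\mu)^jk_v.$$
Here $k_v$ counts the bad leaves in the subtree of $v$, and $j$ is the largest number of pinning nodes on a path from $v$ to a leaf.

If the price of $v$ exceeds $B$, every paid leaf in the subtree is bad, and the subpath of $P$ proves the claim. Otherwise let $B'$ be $B$ minus the price. Adding the bounds for the children bounds $\mathrm{dist}_{Zy_v,B'}(a,b)$; at a leaf this distance is $0$. If $y_v$ is empty, we are done.

If not, round this bound up to some $q\in\Gamma$, losing a factor of at most $1+1/\mu$. Put $c=C_0(y_v|Z)$ and
$$E=\{y:\ C_0(y|Z)\le c,\ \ \mathrm{dist}_{Zy,B'}(a,b)\le q\}.$$
This set contains $y_v$. A monotone rule with parameters $c,B',q$ prints it from $(v,Z)$. By Lemma 2.1(ii), $\log|E|\ge C_0(y_v|v,Z)-O(\lambda)$. Hence $E$ has weight at least $2^{-I(y_v;v|Z)-O(\lambda)}$.

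By symmetry of information and the choice of $\gamma$, this weight is at least $2^{-r}$ for $r=B-B'-3\lambda\ge0$. So there is a shortcut from $a$ to $b$ of length $q$. The lemma follows since $(1+1/\mu)^\mu<3$. □

## 4 A Pinning with Few Bad Leaves

Assume throughout this section that $|S|\le2^\beta$. The pinning constructed here serves only in the analysis.

### 4.1 Construction

We describe a deterministic process that descends a branch of $\mathcal T$ and extends the context as it goes. Its actions at a node depend only on that node and its ancestors, so it defines a pinning. All ties are broken lexicographically.

The process consists of nested *runs*. A run of *rank* $i$ has a *pool* $\mathcal P$ of at most $2^{\kappa_i}$ strings, each of length at most $2\theta_i$. One should think of the pool as containing a string that predicts the branch, without our knowing which. A small pool can be pinned whole. A large one is replaced, for a short stretch of the branch, by a much smaller pool of summaries.

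**Summaries.** Fix $i\ge1$ and a context $Z$, and use the table $C_i$. The *summary* $\xi(x,x')$ is the shortest string $\xi$ for which $z=\mathrm{dec}(\xi,Z)$ satisfies
$$|z|\le2\theta_i\qquad\text{and}\qquad I(x;x'|z,Z)\le26e_i.$$
It is defined only if some such $\xi$ has length at most $2\theta_{i-1}$. Let $Q(Z)$ consist of $\mathcal P$ and the strings $\mathrm{dec}(\xi(x,x'),Z)$ for $x,x'\in\mathcal P$.

**Runs.** A run of rank $0$ pins its whole pool at its first node and does nothing else.

A run of rank $i\ge1$ uses $C=C_i$, $e=e_i$ and $\theta=\theta_{i-1}$. It keeps a probability distribution $\omega$ on $\mathcal P$, initially uniform. It performs up to $L$ consecutive *stages* and is idle afterwards. A stage that begins at node $u$, with current context $Z$, proceeds as follows.

1. While some triple $\tau\in Q(Z)^3$ has $C(u|Z\tau)\le C(u|Z)-e$, pin $\tau$ and replace $Z$ by $Z\tau$. We call this an *absorption*. For the rest of the stage, $Z$ denotes the resulting context and $Q=Q(Z)$.

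2. For $x_1,x_2,h\in\mathcal P$, define
$$W(x_1,x_2)=\{x\in\mathcal P:\ I(x_1;x_2|x,Z)\le6e\},$$
$$W(x_1,x_2,h)=\{x\in W(x_1,x_2):\ I(x;h|Z)\le\theta+3e\}.$$
Put $b=2\kappa_i/L+4$. By Fact 1.2, choose at most $2^b(3\kappa_i+2)$ *hubs* in $\mathcal P$ that meet each of these sets of $\omega$-weight at least $2^{-b}$.

3. Start a run of rank $i-1$ at $u$, whose pool consists of the summaries of pairs of hubs. Descend to the first node $v$ at which $I(\tau;v|u,Z)\ge\theta$ for some $\tau\in Q^3$. Cut off the inner run there.

4. Call $x\in\mathcal P$ *informed* if $I(x;v|u,Z)\ge\theta-e$. Choose the following in order, stopping when a choice is impossible:
   - an informed $x_1$;
   - an informed $x_2$ with $I(x_2;x_1|v,Z)\le2e$;
   - a hub $h_1$ in $W=W(x_1,x_2)$;
   - a hub $h_2$ in $W'=W(x_1,x_2,h_1)$.

   Pin the chosen strings at $v$. Replace $\omega$ by the average of $\omega$, $\omega(\cdot|W)$ and $\omega(\cdot|W')$, reading an undefined or empty set as $\mathcal P$. The next stage begins at $v$.

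The inner pool has an admissible size. Its logarithm is at most $\kappa_{i-1}/2+8+2\log(L\kappa_{i-1})$, which is at most $\kappa_{i-1}$ because $\kappa_{i-1}\ge100R$.

**The whole pinning.** Define summaries of pairs from $S$ as above, with $i=R+1$ and $Z=\emptyset$, allowing $z$ to be as long as a node name. Let $Q^*$ consist of $S$ and the decoded summaries. There are at most $|S|^2\le2^{\kappa_R}$ summaries. Use them as the pool of a run of rank $R$ that starts at the root. Stop all runs as soon as one of the following happens.

- **(S1)** A leaf is reached.
- **(S2)** The current node $v$ has $I(\tau;v)\ge\theta_R$ in table $C_{R+1}$, for some $\tau\in(Q^*)^3$.
- **(S3)** For some $i$, the number of absorptions of rank $i$ on the branch reaches $\lceil4\theta_R/e_i\rceil$.

In case (S2), pin some $x_1\in S$ with $I(x_1;v)\ge\theta_R-e_{R+1}$, if there is one. Finally, at a paid leaf, pin its label. On entering a node we test (S1), then (S2), then the conditions of Step 3 from the highest rank down.

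### 4.2 Accounting

Let $K$ denote ordinary Kolmogorov complexity, with the instance and $T$ given for free. At most $2^{a+1}$ strings have $K(x)\le a$. Also $K(x|z)\le K(y|z)+K(x|y)+O(\lambda)$, and $K\le C_i+O(\lambda)$ because the tables are computable.

Given a node $u$, we can simulate the process down to $u$. Suppose that a run of rank $i$ has context $Z$ at $u$, and that $\tau$ is a member of its pool or a triple from its set $Q$. Then
$$K(v|u)\le C_i(v|u,\tau,Z)+O(\kappa_i+\lambda).\tag{5}$$

**Lemma 4.1** *On every branch:*

*(a) a run of rank $i$ pins at no more than $3L^i-2$ nodes, and the whole pinning at no more than $3L^R\le\mu$ nodes;*

*(b) every context has $O(T\mu)$ bits;*

*(c) every context $Z$ has $K(Z)=o(e_{R+1})$.*

**Proof.** (a) The counts satisfy $n_0\le1$ and $n_i\le Ln_{i-1}+L+1$.

(b) There are at most $L^R$ runs of rank $0$. Each pins $O(TL^5\theta_0)$ bits, for a total of $O(TL^5\theta_R)$. There are at most $L^{R-i+1}\le\theta_R/e_i$ stages of rank $i$, and $O(\theta_R/e_i)$ absorptions of rank $i$. Each absorption and each Step 4 pins $O(\theta_i)$ bits, and $\theta_i/e_i\le L^2$. Since $\theta_R=\mu/L^6$, all this comes to $O(T\mu)$ bits. At most two labels are pinned in addition.

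(c) The sets $Q(Z)$, the sets of Step 2, the hubs, the pools and the weights are all determined by earlier choices, *without reference to the nodes*. It therefore suffices to record the triples absorbed, the points at which loops and stages end, the strings chosen in Step 4, and the two labels. This takes $O(\kappa_i)$ bits per stage or absorption of rank $i$. By (1), the total is
$$O\Big(\kappa_R+\lambda+\sum_{i=1}^R\frac{\kappa_i\theta_R}{e_i}\Big)=O\Big(\frac{R\,400^R\,\theta_R}{L}\Big)=o(e_{R+1}).$$
The last step uses $\theta_R=200\cdot800^Re_{R+1}$ and $400\cdot800<2^{20}$. □

For an ancestor $u$ of $v$, define
$$D(u,v)=\sum\big(C_0(v''|Z_{v''})-C_0(v'|Z_{v''})\big),$$
where the sum is over the parent–child pairs $(v',v'')$ between $u$ and $v$. The prices on a branch telescope. By Lemma 4.1(a), their sum for a leaf $\alpha$ with final context $Z$ is $D(\mathrm{root},\alpha)-C_0(\alpha|Z)+O(\lambda L^R)$. Since $C_0(\alpha|Z)\ge K(\alpha)-K(Z)-O(\lambda)$, Lemma 4.1(c) gives
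$$\text{total price of }\alpha\ \le\ D(\mathrm{root},\alpha)-K(\alpha)+o(e_{R+1}).\tag{6}$$

Suppose the contexts occurring in $D(u,v)$ all extend $Z$, and $k$ nodes between $u$ and $v$ have pins. Then, for every $i$,
$$D(u,v)\le C_i(v|u,Z)+O((k+1)\lambda).\tag{7}$$
To see this, cut the stretch at its pinning nodes. On a piece from $v'$ to $v''$, the sum telescopes to at most $C_0(v''|v',Z)+O(\lambda)$. Add these terms using the chain rule and (4), and apply Lemma 2.2(d).

### 4.3 The gain of a run

Let $y$ be a string in the pool of a run, and let $A=C_i(v|u,y,Z)$. Up to small errors, (7) and (5) give $D(u,v)\le A+|y|$ and $K(v|u)\le A$. Our main lemma improves the sum of these two bounds.

**Lemma 4.2** *Consider a run of rank $i$ that starts at $u$ with context $Z$ and pool $\mathcal P$. Let $v$ be a proper descendant of $u$ such that the run is not stopped at any node above $v$. Then, for every $y\in\mathcal P$ and $H\ge\max\{|y|,\theta_i\}$,*
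$$D(u,v)+K(v|u)\le2\,C_i(v|u,y,Z)+H-g_i .$$

**Proof.** Write $A=C_i(v|u,y,Z)$. If $i=0$, then $y$ is pinned at $u$. By (7) and (5), the left side is at most $2A+O(\lambda)$. This suffices because $H-g_0\ge\theta_0/2\ge\lambda L^2$.

Let $i\ge1$, and write $C,e,\theta$ as in the description of the run. Suppose $J\le L$ stages end above $v$. They cut the branch at nodes $u=u_1,\dots,u_{J+1}$, and we put $u_{J+2}=v$. Let $Z_j$ be the context after Step 1 of stage $j$. If $J=L$, let $Z_{J+1}$ be the final context of the run. Define
$$A_j=C(u_{j+1}|u_j,y,Z_j),\qquad p_j=I(y;u_{j+1}|u_j,Z_j),\qquad \Phi_j=D(u_j,u_{j+1})+K(u_{j+1}|u_j).$$
Let $\ell_j=I(y;\chi_j|u_{j+1},Z_j)$, where $\chi_j$ is the tuple pinned in Step 4 of stage $j$, and put $\ell_{J+1}=0$.

In inequalities about one piece of the branch we omit terms $O(\lambda L^i)$, which are $o(e)$ by (1). In sums over all pieces we omit terms $o(Le)$.

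By (7) and (5),
$$\Phi_j\le(A_j+p_j)+A_j.\tag{8}$$
By the chain rule and (4), $\sum_jA_j\le A$. The quantity $C(y|u_j,Z_j)$ starts at most at $|y|$ and drops by at least $p_j+\ell_j$ on piece $j$. Hence $\sum_j(p_j+\ell_j)\le H$.

By (4), the quantities tested in Step 3 grow by $O(\lambda)$ from a node to its child. So $p_j\le\theta$ for every piece that lies within a stage. If $J<L$, this applies to all pieces. Then $\sum_jp_j\le L\theta=\theta_i/2\le H-\theta_i/2$, and summing (8) proves the lemma.

Now let $J=L$. Call a stage *instructive* if it multiplies $\omega(y)$ by at least $2^b/3$. Every stage multiplies $\omega(y)$ by at least $1/3$, and initially $\omega(y)\ge2^{-\kappa_i}$. So at most $(\kappa_i+L\log3)/b\le L/2$ stages are instructive. We show that every other stage satisfies
$$\Phi_j\le2A_j+p_j+\ell_j-e.\tag{9}$$
Summing (8) and (9) then bounds the left side of the lemma by $2A+H-Le/2+o(Le)$. This proves the lemma, since $g_i=Le/4$.

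Fix a stage that is not instructive. For the rest of the proof, $u$ and $v$ denote its first and last nodes, and all values of $C$ and $I$ are conditioned on $Z_j$. Put $F=C(v|u)=A_j+p_j$. Steps 1 and 3 give
$$I(\tau;u)\le e,\qquad I(\tau;v)\le\theta+e\qquad\text{for all }\tau\in Q^3.\tag{10}$$

*Case 1: $y$ is not informed.* Apply (5) to the triple that ended the stage. We get $K(v|u)\le F-\theta\le A_j-e$. With $D(u,v)\le F$, this gives (9).

*Case 2: $\ell_j>e$.* Here (9) follows from (8).

*Case 3: $y$ is informed and $\ell_j\le e$.* We show that the inner run has a good string in its pool.

The string $y$ is a candidate for $x_1$ and then for $x_2$, so both exist. By (10), $I(x;v|y)\le2e$ for all $x\in\mathcal P$. Hence any two strings $x,x'$ pinned in Step 4 satisfy
$$I(x;x'|y)\le I(x;v|y)+I(x;x'|v)+\ell_j\le I(x;x'|v)+3e,\tag{11}$$
$$I(y;x,x')\le I(y;v)+\ell_j\le\theta+2e.\tag{12}$$

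By (11), $I(x_1;x_2|y)\le5e$, so $y\in W$. Since the stage is not instructive, $\omega(W)\ge2^{-b}$, and $h_1$ exists. By (12), $y\in W'$, and in the same way $h_2$ exists.

Apply (3) to $x_1,x_2$ and any $h\in W$. This yields
$$I(h;v)\ge2(\theta-e)-(\theta+e)-6e=\theta-9e.$$
This holds for both hubs. As $h_2\in W'$, it follows that
$$I(h_1;h_2|v)=I(h_1;h_2)+I(h_1,h_2;v)-I(h_1;v)-I(h_2;v)\le22e.$$
So $I(h_1;h_2|y)\le25e$ by (11). By Lemma 2.3 and (12), the summary $\xi=\xi(h_1,h_2)$ is defined and has length at most $\theta+3e$. It belongs to the inner pool.

Let $z=\mathrm{dec}(\xi,Z_j)$, which lies in $Q$. A second use of (3) gives
$$I(z;v)\ge2(\theta-9e)-(\theta+e)-26e=\theta-45e.$$
By (10), $I(z;v|u)\ge\theta-46e$. The table $C_{i-1}$ has $C_i$ among its data, so Lemma 2.2(b) and (d) give
$$C_{i-1}(v|u,\xi)\le C_i(v|u,z)\le F-\theta+46e.$$
Apply the induction hypothesis to the inner run, with the string $\xi$ and the length bound $\theta+3e$. Since $g_{i-1}=100e$,
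$$\Phi_j\le2(F-\theta+46e)+(\theta+3e)-100e=2F-\theta-5e.$$
Finally, $2F-\theta\le2F-p_j=2A_j+p_j$, and (9) follows. □

### 4.4 The approximation guarantee

**Lemma 4.3** *A paid leaf $\alpha$ with $K(\alpha)\ge\mu/2-\beta$ is not bad.*

**Proof.** Write $C=C_{R+1}$, $e=e_{R+1}$ and $\theta=\theta_R$. We omit terms $o(e)$.

Let $y\in S$ be the label of $\alpha$, and suppose it has $f\le2^{\mu/2+\beta}$ arcs. Put $A=\log f$ and $H=\mu-\log f$. A rule can print the arcs of $y$, so $C(\alpha|y)\le A$. Another can print all labels with at least $2^{\lfloor\log f\rfloor}$ arcs, so $C(y)\le H$. Note that $H\ge\mu/4\ge2\theta$. We claim that
$$D(\mathrm{root},\alpha)+K(\alpha)\le2A+H-e.\tag{13}$$

Let $v$ be the node at which the runs stop. Put $F=C(v)$ and $p=I(y;v)$. By (4) and the test (S2), $I(\tau;v)\le\theta$ for all $\tau\in(Q^*)^3$. In particular, $p\le\theta$. We always have $D(\mathrm{root},v)\le F$ by (7). We also have $K(v)\le C(v|y)=F-p$, since $y$ can be named within $S$ by $\beta$ bits. In case (S1), $v=\alpha$, and these two bounds sum to at most $2A+\theta$. This gives (13).

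Otherwise let $\ell=I(y;x_1|v)$ if a label $x_1$ is pinned at $v$, and let $\ell=0$ if not. Below $v$ we have
$$D(v,\alpha)\le C(\alpha|v,y)+H-p-\ell,\qquad K(\alpha|v)\le C(\alpha|v,y).$$
Since $(F-p)+C(\alpha|v,y)\le A$, it suffices to prove
$$D(\mathrm{root},v)+K(v)\le2F-p+\ell-e.\tag{14}$$

Suppose (S3) occurs for rank $i$. Follow the quantity $C_i(u|Z)-C_i(u)$, where $u$ and $Z$ are the current node and context. It starts at zero, and each absorption of rank $i$ lowers it by at least $e_i$. Between two executions of Step 1 at rank $i$ it rises by $O(\lambda)$, by the chain rule and (4). There are at most $L^R$ such executions. So the context $Z$ at the stop has $C_i(v|Z)\le F-4\theta$. By Lemma 4.1(c), $K(v)\le F-4\theta\le F-p-e$, which gives (14).

Suppose (S2) occurs. If $p<\theta-e$, naming the triple that caused the stop gives $K(v)\le F-\theta\le F-p-e$, and (14) holds. It also holds if $\ell>e$.

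In the remaining case $x_1$ exists, $I(x_1;y|v)\le e$, and $I(v;x_1,y)\le\theta$. Apply Lemma 2.3 to the pair $x_1,y$, with $v$ as the third string. It shows that the summary $\xi=\xi(x_1,y)$ is defined and has length at most $\theta+e$. By (3), its decoding $z$ satisfies
$$I(z;v)\ge2(\theta-e)-\theta-26e=\theta-28e.$$
Hence $C_R(v|\xi)\le F-\theta+28e$. Lemma 4.2 for the run of rank $R$ now yields
$$D(\mathrm{root},v)+K(v)\le2(F-\theta+28e)+(\theta+e)-100e\le2F-p-43e.$$
This proves (14), and with it (13).

By (6) and (13), the total price of $\alpha$ is at most
$$2A+H-2K(\alpha)-e+o(e)\ \le\ \mu/2+3\beta-e+o(e).$$
Since $\beta=o(e)$, this is at most $B_0$. □

**Proof of Theorem 1.1.** Suppose $opt\le2^\beta$. By Lemma 4.3, our pinning has at most $2^{\mu/2-\beta+1}$ bad leaves. By Lemmas 4.1, 3.2 and 3.1, Algorithm $\mathcal A$ returns a path that meets $O(\sqrt m/2^\beta)$ labels.

If $opt>2^\beta$, Fact 1.1 gives ratio $O(\sqrt m/2^{\beta/2})$. So we may take $\sigma=\beta/2$, and (2) completes the proof. □

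### 4.5 Limits of the method

Treewidth enters only through (4), which says that a subpath nearly determines the larger subpaths above it. In an arbitrary network, the ends of those subpaths can carry $\Theta(\log m)$ further bits. That is more than the whole gain of Lemma 4.2.

Each rank divides the relative gain $g_i/\theta_i$ by a constant. This is why the polynomial-time saving is $2^{(\log m)^{1-o(1)}}$ and not a fixed power of $m$. Removing this loss, and removing the restriction on treewidth, remain open. The constants in the analysis and the exponent of the running time are large, and we make no claim of practicality.
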